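# Near-Minimax Prediction of Switching Labelings on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a graph labeling that changes over time, where the size of a switch is the weight of the edges on which the signed cut changes. We give a deterministic polynomial-time algorithm whose long-run number of mistakes per switch is within a factor $O(\log\log n)$ of the minimax value on every weighted $n$-vertex graph, at every average switch size. The benchmark is the best learner for the given graph, with no limit on its computation.

A switch of average size $h$ costs $O(\hat L(h)+\hat D(h)\log\log n)$ mistakes, and $\Omega(\hat L(h))$ are necessary. Here $\hat L$ and $\hat D\le\hat L$ are the concave envelopes of the Littlestone and VC dimensions of the labelings of cut-size at most $h$. The algorithm needs no tuning, its bound does not involve the horizon, and each corrupted label costs $O(1)$ further mistakes.

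## 1 Introduction

A weighted graph $\mathcal G$ on the vertex set $V=[n]$ is shown to a `learner`. On trial $t$, `Nature` holds a hidden labeling $\mathbf u_t\in\{-1,1\}^n$ and names a vertex $i_t$. The `learner` guesses its label and is then told $y_t$, which equals $u_{t,i_t}$ unless the trial is corrupted. `Nature` may change the labeling without notice. We want the number of mistakes $M$ to be small whenever the changes are small.

Herbster and Robinson [13] gave *smooth* bounds for this game: a switch is charged only for the part of the cut that it alters. Their method replaces the graph by a random line. This leaves open how many mistakes a switch ought to cost on the graph we were actually given, and whether an efficient algorithm can approach that number.

The answer can be far below the resistance-weighted bounds that a random line provides. Take two paths of $k^2$ vertices each, with edges of weight $k$, and join them by a rung of weight $1$ at every $k$th position. (Such graphs are a standard example in the study of thin trees; see [2].) Let `Nature` alternate between a constant labeling and the labeling that separates the paths. Every rung has effective resistance at least $1/3$, so a resistance-weighted bound charges $\Omega(\sqrt n)$ for each switch. The minimum cut has weight $k$, however, so there are only $n^{O(\alpha)}$ cuts of weight at most $\alpha k$ [17]. Our bound therefore charges $O(\log n\log\log n)$.

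In general, for $K$ segments, total switch size $B$ and $Q$ corrupted trials, we prove
$$M=O\Big(K\hat L(B/K)+K\hat D(B/K)\log\log n+Q+\log n\Big).$$
Every deterministic learner can be forced to make $\frac12K\hat L(B/K)-n$ mistakes.

Section 2 reviews earlier work. Section 3 gives an algorithm that pays $O(\log\log n)$ per changed edge of a shallow tree. It then constructs shallow trees suited to an arbitrary graph and derives the bounds above. Section 4 says what remains open. Longer proofs are in the appendices.

### 1.1 Notation

Let $\mathcal G=(V,E,w)$ be connected and undirected, with positive rational weights and $n\ge16$. Logarithms are in base 2, and all hidden constants are absolute. The bracket $[\text{pred}]$ is 1 if the predicate holds and 0 otherwise. The *cut-size* of a labeling and the *size* of a switch are
$$\Phi(\mathbf u):=\sum_{(i,j)\in E}w_{ij}[u_i\ne u_j],\qquad H(\mathbf u,\mathbf u'):=\sum_{(i,j)\in E}w_{ij}[u_i-u_j\ne u'_i-u'_j].$$
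On an unweighted line, $H$ is the divergence of [13]. With $\mathbf u_0:=\mathbf 1$, put
$$K:=1+\sum_{t\ge2}[\mathbf u_t\ne\mathbf u_{t-1}],\qquad B:=\sum_{t\ge1}H(\mathbf u_{t-1},\mathbf u_t),\qquad Q:=\sum_t[y_t\ne u_{t,i_t}].$$

Let $L(h)$ and $D(h)$ be the Littlestone and VC dimensions of $\{\mathbf u:\Phi(\mathbf u)\le h\}$. Thus $L(h)$ is the optimal mistake bound for one fixed labeling of cut-size at most $h$ [18], and $1\le D(h)\le L(h)\le n$. Their least concave majorants on $[0,\infty)$ are $\hat L$ and $\hat D$. Both are nondecreasing and satisfy $f(ch)\le cf(h)$ for $c\ge1$.

A *tree* $\mathcal T$ is any rooted tree on $V$. Its edges need not belong to $E$, and a vertex counts as its own ancestor. We write $B_{\mathcal T}$ for $B$ computed on $\mathcal T$ with unit weights.

A *metric* is a pseudometric $d:V\times V\to[0,1]$. Its *volume* is $w(d):=\sum_{(i,j)\in E}w_{ij}d(i,j)$, and $d(\mathcal T)$ is the total length of the edges of $\mathcal T$. A set is *$r$-separated* if its pairwise distances are at least $r$.

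## 2 Related Work

Online graph labeling began with Laplacian-kernel Perceptrons [12]. Later methods use linearization [10], $p$-seminorms [9] and the zero-temperature Ising model [11].

The closest optimality results concern a fixed labeling. Cesa-Bianchi, Gentile and Vitale [6] found the minimax number of mistakes on every unweighted tree up to a constant factor, with an efficient algorithm. Weighted trees are treated up to logarithmic factors in [22]. On general graphs, the algorithm of [7] is optimal up to logarithmic factors when `Nature`'s budget is the *resistance-weighted* cut-size. The example in Section 1 shows that this quantity can be polynomially larger than the minimax value for a budget on the cut-size itself.

### 2.1 Switching Prediction

Tracking a changing expert was studied in [14], and bounds that depend on the distance between successive comparators appear in [3, 15]. For graph labelings, [16] treats switching within a small set of labelings, and [13] gives smooth bounds using specialists [8]. On a line, the sharper bound of [13] charges $O(\log n+\log K+\log\log T)$ per changed edge over $T$ trials. We know of no published switching bound that is compared with the minimax value of each graph.

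### 2.2 Trees in Place of Graphs

Uniformly random spanning trees were brought to this problem in [6, 7]. We instead select trees by playing a game against metrics, a method due to Alon, Karp, Peleg and West [1] and to Räcke [20]. Trees of small depth and small length are studied in their own right in [19]. The step that is specific to learning is Theorem 3, which turns every metric that is hard for our trees into a strategy for `Nature`.

## 3 Switching with Programmed Specialists

A specialist is a predictor that may abstain. We write abstention as the prediction $0$. As in [13], each of our specialists is responsible for an interval of a depth-first traversal. It also carries a short program that describes the labeling inside that interval. Naming a vertex would take $\log n$ bits. The program instead names an ancestor of the *currently queried* vertex by its depth, which in a shallow tree takes $O(\log\log n)$ bits. Indexing experts by the times at which they correct themselves is an idea from [5].

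Fix a family $\mathbb F$ of at most $2n^4$ trees, each of depth at most $\Delta:=\lfloor3\log^2n\rfloor$. For a large absolute constant $c$, put
$$b:=\Big\lfloor\frac{\log n}{\log\log n}\Big\rfloor,\qquad \ell:=\lceil c\log n\rceil,\qquad m:=54n\ell .$$
A depth-first traversal of a tree enters and leaves each vertex $v$ at distinct positions $\mathrm{in}(v)<\mathrm{out}(v)$ in $[2n]$.

A *programmed specialist* consists of a tree $\mathcal T\in\mathbb F$, an interval $I\subseteq[2n]$, a start index $\tau_0\in[m]$, and a list of at most $7b$ *instructions*
$$(j,k,a)\in[\ell]\times\{*,0,1,\dots,\Delta\}\times\{-1,0,1\}.$$
It reads a sequence of vertices $v_1,v_2,\dots$ and keeps a table $\mu:V\cup\{*\}\to\{-1,0,1\}$, initially zero. It is awake at the first $\ell$ indices $\tau\ge\tau_0$ with $\mathrm{in}(v_\tau)\in I$, and abstains elsewhere. At its $j$th awake index it does two things.

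1. It executes, in order, the instructions of the form $(j,k,a)$. If $k=*$, it sets $\mu(*)\gets a$. Otherwise it sets $\mu(f)\gets a$, where $f$ is the ancestor of $v_\tau$ at depth $k$, if there is one.
2. It predicts $\mu(f)$ for the deepest ancestor $f$ of $v_\tau$ with $\mu(f)\ne0$. If there is none, it predicts $\mu(*)$.

Let $\mathcal E$ be the set of programmed specialists. Then
$$|\mathcal E|\le 2n^4\cdot4n^2\cdot m\cdot\big(3\ell(\Delta+2)+1\big)^{7b},$$
so $\log|\mathcal E|=O((1+\log c)\log n)$. We fix $c$ large enough that $\ell>6\log|\mathcal E|$.

> **Algorithm 1.**
> Start an *epoch*: set $\omega_\varepsilon\gets1$ for all $\varepsilon\in\mathcal E$, and let the history be empty.
>
> On trial $t$:
> 1. Receive $i_t$. Let $p_\varepsilon$ be the last prediction of $\varepsilon$ when it reads the history followed by $i_t$.
> 2. Predict $\hat y_t=\operatorname{sign}\big(\sum_\varepsilon\omega_\varepsilon p_\varepsilon\big)$, with $\operatorname{sign}(0)=1$, and receive $y_t$.
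> 3. If $\hat y_t\ne y_t$, set $\omega_\varepsilon\gets\omega_\varepsilon(1+y_tp_\varepsilon/2)$ for all $\varepsilon$, and append $i_t$ to the history.
> 4. If the history has length $m$, start a new epoch.

**Theorem 1.** *Algorithm 1 takes time polynomial in $n$ per trial. For every sequence of trials and labelings, and every $\mathcal T\in\mathbb F$,*
$$M=O\big((B_{\mathcal T}+K)\log\log n+Q+\log n\big).$$

The proof is in Appendix A.

### 3.1 Shallow Trees

It remains to choose $\mathbb F$. We use two measures of the complexity of a metric $d$. Let $N_d(r)$ be the largest size of an $r$-separated set. Let $\kappa_d(r)$ be the number of connected components of $V$ when all pairs at distance less than $r$ are joined. Put
$$\Psi(d):=\int_0^1N_d(r)\,dr,\qquad \Theta(d):=\int_0^1\kappa_d(r)\,dr.$$

**Proposition 2.** *Given a metric $d$, one can find in polynomial time a tree $\mathcal T$ of depth at most $\Delta$ with*
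$$d(\mathcal T)\le1+2\Theta(d)+\frac{10\,\Psi(d)}{\log\log n}.$$

Both measures are controlled by the learning problem on $\mathcal G$.

**Theorem 3.** *For every metric $d$, we have $\Theta(d)\le\hat D(w(d))$ and $\Psi(d)=O(\hat L(w(d)))$.*

The second bound is the main step. At a single scale $r$, `Nature` can force about $rN_d(r)$ mistakes by relabeling random balls, at expected cut-size $O(w(d))$. Doing this separately at each scale would spend the budget once per scale. Appendix C builds one random labeling that collects the mistakes of all scales while spending the budget once.

**Proposition 4.** *Given $\mathcal G$, one can compute in polynomial time a family $\mathbb F$ of at most $2n^4$ trees of depth at most $\Delta$ with the following property. For every metric $d$, some $\mathcal T\in\mathbb F$ satisfies*
$$d(\mathcal T)=O\Big(\hat D(w(d))+\frac{\hat L(w(d))}{\log\log n}\Big).$$

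We can now prove the main result.

**Theorem 5.** *On every graph $\mathcal G$, Algorithm 1 with the family of Proposition 4 is deterministic and runs in polynomial time. For every sequence of trials and labelings,*
$$M=O\Big(K\hat L(B/K)+K\hat D(B/K)\log\log n+Q+\log n\Big).$$

*Proof.* Define
$$d(i,j):=\frac1K\sum_{t\ge1}\big[u_{t,i}-u_{t-1,i}\ne u_{t,j}-u_{t-1,j}\big].$$
Each summand is a pseudometric, and at most $K$ of them are nonzero, so $d$ is a metric. By the definition of $H$, we have $w(d)=B/K$ and $B_{\mathcal T}=K\,d(\mathcal T)$ for every tree. Apply Theorem 1 to the tree that Proposition 4 provides for $d$, and use $\hat D\ge1$. ∎

The tree is chosen only in the analysis, so `Nature` may be adaptive. The bound is nondecreasing in $K$ and $B$, and it is nearly matched on every graph.

**Proposition 6.** *For every $\mathcal G$, $K$ and $B$, any deterministic learner can be forced to make at least $\frac12K\hat L(B/K)-n$ mistakes with at most $K$ segments, total size at most $B$, and no corruption. Any randomized learner can be forced to make half as many in expectation.*

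For $K\ge4n$ this lower bound is at least $\frac14K\hat L(B/K)$, which gives the following.

**Corollary 7.** *On every graph, for all budgets $K\ge4n$ and $B\ge0$, the worst-case number of mistakes of Algorithm 1 on uncorrupted sequences is within a factor $O(\log\log n)$ of the minimax value. The factor is $O(1)$ whenever $\hat L(B/K)\ge\hat D(B/K)\log\log n$.*

On an unweighted graph, counting the cuts of a spanning tree gives $\hat L(h)\le1+h\log n$. The linearization of [10] at most doubles each cut, which gives $\hat D(h)\le1+2h$. Theorem 5 therefore implies $M=O((B+K)\log n+Q)$, without the $\log K$ and $\log\log T$ terms of [13]. For $Q=0$, this worst-case consequence can also be obtained by tracking a disjunction of intervals with the method of [3].

## 4 Conclusion

The long-run cost of a switch on any graph is given by the concave envelope of its Littlestone dimension, up to a factor $O(\log\log n)$, and this is achieved in polynomial time.

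The result falls short of a complete answer in three ways. The factor $\log\log n$ remains on graphs whose Littlestone and VC dimensions are comparable. The comparison with the minimax value is proved only for long sequences, with $K\ge4n$. Finally, the constants and the exponent of the running time are large, whereas the faster algorithm of [13] takes $O(\log n)$ time per trial. We do not know whether the bound of Theorem 5 can be reached at that speed.

# Appendix

## A Proof of Theorem 1

The running time follows from $|\mathcal E|=n^{O(1)}$ and $m=n^{O(1)}$.

Fix $\mathcal T\in\mathbb F$. A vertex $f$ is a *mark* of $\mathbf u$ if it is the root or its label differs from its parent's. Every vertex has the label of its deepest marked ancestor. Let
$$Z(\mathbf u):=\{(\mathrm{in}(f),u_f),\ (\mathrm{out}(f),u_f): f\text{ is a mark of }\mathbf u\}.$$
The contribution of a non-root vertex $f$ is determined by $u_f-u_{\mathrm{parent}(f)}$. Hence
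$$\sum_t|Z(\mathbf u_t)\,\triangle\,Z(\mathbf u_{t-1})|\le4(B_{\mathcal T}+K).\tag{1}$$
For an interval $I$, let $Z|_I$ be the set of elements of $Z$ whose position is in $I$. A mark is *relevant* to $I$ if at least one of its two positions is in $I$.

**Lemma 8.** *Suppose $Z(\mathbf u)|_I\neq\emptyset$. There is a sign $\beta$, determined by $Z(\mathbf u)|_I$, such that every $v$ with $\mathrm{in}(v)\in I$ has the label of its deepest relevant marked ancestor, or the label $\beta$ if it has no such ancestor.*

*Proof.* Call a mark $g$ *enclosing* if $\mathrm{in}(g)<\min I$ and $\mathrm{out}(g)>\max I$. If a vertex has a position in $I$, then its marked ancestors that are not relevant are exactly the enclosing marks. In particular, enclosing marks lie above all relevant marks. This proves the claim when $v$ has a relevant marked ancestor.

Otherwise $v$ has the label of the deepest enclosing mark $g$. Let $f$ be a relevant mark of least depth, with ties broken by position. The nearest mark strictly above $f$ is $g$, so $u_g=-u_f$. Take $\beta:=-u_f$. ∎

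Now fix an epoch and number its mistakes $\tau=1,\dots,m'$, where $m'\le m$. Let $v_\tau$ be the vertex queried at mistake $\tau$, and let $Z_\tau$ be the set $Z(\mathbf u_t)$ on that trial. Put
$$X:=|Z_1|+\sum_{\tau\ge2}|Z_\tau\triangle Z_{\tau-1}|.$$
The *load* of $I$ at index $\tau$ is the size of $Z_\tau|_I$. The elements of $(Z_\tau\triangle Z_{\tau-1})|_I$ are its *changes* at $\tau$. A *box* is the product of an interval of positions and an interval of indices. The next lemma uses the rebalancing argument of multiversion B-trees [4].

**Lemma 9.** *The set $[2n]\times[m']$ can be partitioned into at most $1+13X/b$ boxes. In each box the load is always at least $1$ and less than $5b$, and fewer than $b$ changes occur after the first index.*

*Proof.* We maintain a partition of $[2n]$ into intervals. Each interval, together with its lifetime, forms a box. To *split* an interval of load at least $2b$, cut it into intervals with loads in $[2b,4b)$. Splitting the whole line when its load is below $2b$ leaves it whole.

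At $\tau=1$, split the whole line. At a later index, call an interval *worn* if it has had at least $b$ changes since its creation. Retire every interval within two places of a worn one. Then merge each maximal run of retired intervals and split it. The new intervals begin their lifetimes at the current index.

An unworn interval has load less than $5b$. Its load exceeds $b$ unless it is the whole line, which always contains the positions of the root. A maximal run that is not the whole line contains two unworn intervals next to an unretired one. Its load therefore exceeds $2b$, and the split is possible.

The first split creates at most $1+|Z_1|/b$ intervals. Consider a later index with $k\ge1$ worn intervals, which have had $y\ge kb$ changes in total since their creation. At most $5k$ intervals are retired, and their total load is at most $25kb+y\le26y$. So at most $13y/b$ intervals are created. Each change is counted in this way at most once. ∎

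Assign mistake $\tau$ to the box that contains $(\mathrm{in}(v_\tau),\tau)$. Within each box, divide the mistakes into consecutive *groups* of $\ell$, with fewer than $\ell$ left over.

**Each group is predicted by a specialist.** Take the tree $\mathcal T$, the interval $I$ of the box, and the first index of the group as $\tau_0$. This specialist is awake exactly on the group.

Call $\mu(f)$ *correct* if it equals the label of $f$ when $f$ is currently a relevant mark, and equals $0$ otherwise. At each awake index, let the program correct every incorrect entry on the path from $v_\tau$ to the root. Let it also set $\mu(*)$ to the current $\beta$ if necessary.

An entry needs correction only because it was a relevant mark at the start of the group or because of a later change. This accounts for fewer than $5b+b$ instructions. The sign $\beta$ changes only when $Z_\tau|_I$ does, which accounts for at most $b$ more. The program therefore has at most $7b$ instructions. By Lemma 8, the specialist predicts $u_{t,i_t}$ on every trial of the group.

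**Each group contains more than $\ell/4$ corrupted trials.** On a mistake we have $y_t\sum_\varepsilon\omega_\varepsilon p_\varepsilon\le0$, so the total weight never exceeds $|\mathcal E|$. If a group had at most $\ell/4$ corrupted trials, the weight of its specialist would reach
$$(3/2)^{3\ell/4}(1/2)^{\ell/4}=(27/16)^{\ell/4}>2^{\ell/6}>|\mathcal E|,$$
which is impossible.

**Summing over epochs.** If the epoch contains $Q'$ corrupted trials, we conclude that
$$m'\le\ell(1+13X/b)+4Q'.$$
In the first epoch, $|Z_1|$ is at most $|Z(\mathbf u_0)|=2$ plus the number of changes up to the first mistake. In each later epoch $|Z_1|\le2n$, and $\ell(1+26n/b)\le27n\ell=m/2$. There are at most $M/m$ later epochs. Using (1),
$$M\le27\ell+\frac M2+52\,\frac{\ell}{b}\,(B_{\mathcal T}+K)+4Q.$$
Since $\ell=O(\log n)$ and $\ell/b=O(\log\log n)$, the theorem follows. ∎

## B Proof of Proposition 2

Let $s:=\lceil\log\log n\rceil$ and $q:=2^s\le2\log n$. We build one tree for each offset $o\in[s]$ and return the shortest.

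Put $r_j:=2^{-o}q^{-j}$ for $j\ge-1$, so that $r_{-1}\ge1$. Let $J$ be the first index with $r_J\le1/n$. Let $V_{-1}$ consist of an arbitrary root. For $0\le j\le J$, extend $V_{j-1}$ to a maximal $r_j$-separated set $V_j$. Every vertex is at distance less than $r_j$ from $V_j$. Attach each vertex outside $V_J$ to its nearest vertex in $V_J$, at total length at most $1$.

For $0\le j\le J$, let $F_j$ be a shortest forest on $V_j$ rooted at $V_{j-1}$. This is a minimum spanning tree of $V_j$ with $V_{j-1}$ contracted. By Kruskal's algorithm its length is $\int_0^\infty k_j(r)\,dr$. Here $k_j(r)$ counts the components that miss $V_{j-1}$ when the pairs in $V_j$ at distance less than $r$ are joined.

We always have $k_j(r)\le|V_j|$, and $k_j(r)=0$ for $r>\min(1,r_{j-1})$. If $r\ge4r_j$, then $k_j(r)\le\kappa_d(r/2)$. Indeed, moving each vertex to its nearest point of $V_j$ turns a path with steps shorter than $r/2$ into one with steps shorter than $r$. Thus
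$$d(F_j)\le4r_j|V_j|+\int_{r_j}^{\min(1,r_{j-1})}\kappa_d(r/2)\,dr.$$
The integrals sum to at most $2\Theta(d)$.

Classify the non-root vertices of $F_j$ by their depth modulo $q$. Reattach each vertex of the smallest class directly to its nearest vertex in $V_{j-1}$. This adds length at most $(|V_j|/q)\,r_{j-1}=r_j|V_j|$. Afterwards every vertex of $V_j$ reaches $V_{j-1}$ within $q$ steps.

The resulting tree has depth at most $q(J+1)+1\le2\log n\,\lceil\log n\rceil+1\le3\log^2n$. Its length is at most
$$1+2\Theta(d)+5\sum_{j\ge0}r_jN_d(r_j).$$
Over all $s$ offsets, the last sum totals at most $\sum_{i\ge1}2^{-i}N_d(2^{-i})\le2\Psi(d)$. For some offset it is therefore at most $2\Psi(d)/s$. ∎

## C Proof of Theorem 3

Let $W(r)$ be the total weight of the edges of $\mathcal G$ of length at least $r$, so that $\int_0^1W(r)\,dr=w(d)$. A labeling that is constant on each of the $\kappa_d(r)$ components has cut-size at most $W(r)$. Hence $\kappa_d(r)\le D(W(r))$, and Jensen's inequality gives $\Theta(d)\le\hat D(w(d))$.

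The rest of this appendix bounds $\Psi(d)$. Put $A:=2^{13}$, $\gamma:=2^{10}$ and $r_j:=A^{-j}$ for $j\ge0$. A *$j$-step* is a pair of vertices at distance at most $r_j$. Let $d_j\ge d$ be the shortest-path distance using only $j$-steps, which may be infinite. Let $S_j$ be a largest $r_j$-separated set, and write $N_j:=|S_j|$. Then
$$\Psi(d)\le A\sum_{j\ge0}r_jN_j<\infty.\tag{2}$$

### C.1 A height function with many small plateaus

Set $x_0:=0$ and
$$x_{j+1}(z):=\max\Big\{x_j(z),\ \max_{v\in S_j}\big(x_j(v)+\gamma r_{j+1}-d_{j+1}(v,z)\big)\Big\}.$$
We call the term belonging to $v$ the *cone* of $v$. By induction, $|x_j(a)-x_j(b)|\le d(a,b)$ on every $j$-step. It follows that $0\le x_{j+1}-x_j\le\gamma r_{j+1}$, with equality on the right at the points of $S_j$. So $x:=\lim_jx_j$ exists, and
$$0\le x-x_j\le r_j,\qquad |x(a)-x(b)|\le2r_j\ \text{ on every $j$-step}.\tag{3}$$

The *plateau* $\Pi_j(z)$ is the set of vertices reachable from $z$ by $j$-steps through vertices $a$ with $|x(a)-x(z)|\le r_j$. For $v\in S_j$, let $U_v:=\{a:d(v,a)<r_j/4\}$. Call $v$ *good* if $U_v$ contains some plateau $\Pi_{j+1}(z)$.

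**Lemma 10.** *If $v\in S_j$ is not good, then $U_v$ contains an $r_{j+1}$-separated set of size $2A$.*

*Proof.* Write $r:=r_{j+1}$ and $\eta:=\gamma r=Ar/8$. All paths in this proof use $(j+1)$-steps.

We first find a path that stays within distance $\eta$ of $v$ and on which $x_{j+1}$ varies by at least $\eta/4$. The plateau of $v$ leaves $U_v$, so there is a vertex $z$ with $\eta/2\le d_{j+1}(v,z)\le\eta/2+r$. If $x_{j+1}(z)\le x_{j+1}(v)-\eta/4$, take a shortest path from $v$ to $z$.

Otherwise $x_{j+1}(z)>x_j(v)+3\eta/4$. Both $x_j(z)$ and the cone of $v$ at $z$ are at most $x_j(v)+\eta/2+r$. So $x_{j+1}(z)$ is attained by the cone of another point $v'\in S_j$, and $d_{j+1}(v',z)\ge Ar-\eta\geq\eta$. Follow a shortest path from $z$ towards $v'$ until its length first reaches $\eta/4$. The cone of $v'$ rises by the length traveled, so $x_{j+1}$ rises by at least $\eta/4$. This path stays within distance $3\eta/4+2r\le\eta$ of $v$.

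Along the path just found, $x_{j+1}$ changes by at most $r$ per step and has range at least $256r$. We can therefore choose vertices $z_1,\dots,z_{32}$ on it whose $x_{j+1}$-values differ pairwise by at least $5r$. By (3), $x_{j+1}$ stays within $2r$ of $x_{j+1}(z_i)$ on $\Pi_{j+1}(z_i)$. Vertices in two different such plateaus thus have $x_{j+1}$-values at least $r$ apart, and so they are at distance at least $r$.

Each of these plateaus leaves $U_v$. It therefore contains a path on which $d(v,\cdot)$ goes from at most $Ar/8$ to at least $Ar/4$, changing by at most $r$ per step. For each $0\le i<A/16$, choose a vertex of that path with $d(v,\cdot)\in[\eta+2ir,\ \eta+(2i+1)r]$. These $A/16$ vertices lie in $U_v$ and are $r$-separated. The 32 plateaus together supply $2A$ vertices. ∎

For each good $v\in S_j$, choose one vertex $z$ with $\Pi_{j+1}(z)\subseteq U_v$. Let $Y_{j+1}$ be the set of chosen vertices. The sets $U_v$ are at distance at least $r_j/2$ from one another. So the chosen plateaus are disjoint, and Lemma 10 gives $N_{j+1}\ge2A(N_j-|Y_{j+1}|)$. Equivalently,
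$$r_jN_j\le r_j|Y_{j+1}|+\tfrac12r_{j+1}N_{j+1}.$$
Summing over $j$ and using (2),
$$\sum_{j\ge1}r_j|Y_j|\ge\frac{\Psi(d)}{2A^2}.\tag{4}$$

### C.2 A random labeling with small cut-size

Draw $\theta$ uniformly from $[0,1)$. The *level-$j$ slab* of $v$ is $\lfloor(x(v)+\theta)/r_j\rfloor$. Let $\xi(v)$ be the fractional part of $x(v)+\theta$, with base-$A$ digits $\xi_1(v),\xi_2(v),\dots$.

The *level-$j$ cells* are the components formed by the $j$-steps whose ends share a level-$j$ slab. Write $C_j(v)$ for the level-$j$ cell of $v$. The cells at level $j+1$ refine those at level $j$, and we treat cells at different levels as different objects.

Give every cell $C$ an independent uniform *key* $\sigma(C)\in\{0,\dots,A-1\}$. Define
$$\zeta(v):=\sum_{j\ge0}\sigma(C_j(v))\,r_{j+1},\qquad u_v:=\operatorname{sign}\big(\xi(v)-\zeta(v)\big).$$
Given $\theta$, each $\zeta(v)$ is uniform on $[0,1]$. We ignore events of probability zero.

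**Lemma 11.** *$\Pr[u_a\ne u_b]\le14A\,d(a,b)$ for all $a,b$. Hence $\mathbb E\,\Phi(\mathbf u)\le14A\,w(d)$.*

*Proof.* It suffices to bound the probability by $14r_k$ whenever $d(a,b)\le r_k$. By (3), except with probability $2r_k+6r_k+6r_k$, the vertices share a level-0 slab and
$$|\xi(a)-\zeta(a)|>3r_k,\qquad|\xi(b)-\zeta(b)|>3r_k.$$
Assume these three events. Then $|\xi(a)-\xi(b)|\le2r_k$. Suppose that $u_a=1$ and $u_b=-1$; the other case is symmetric. Both $\xi(a)$ and $\xi(b)$ then lie strictly between $\zeta(a)$ and $\zeta(b)$, and $\zeta(b)-\zeta(a)>4r_k$.

Let $i\le k$ be the largest level up to $k$ at which $a$ and $b$ share a slab. They share their cells at levels $0,\dots,i$, so $\zeta(a)$ and $\zeta(b)$ have the same first $i+1$ digits. The numbers $\xi(a)$ and $\xi(b)$ lie between them and so have these digits too. Thus $a$ and $b$ share a level-$(i+1)$ slab, which forces $i=k$. But then $\zeta(b)-\zeta(a)\le r_{k+1}$, a contradiction. ∎

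### C.3 Forcing mistakes

Call $v$ *undecided at level $j$* if $\xi_{i+1}(v)=\sigma(C_i(v))$ for all $i<j$. Given $\theta$, this has probability $r_j$. A pair $(j,z)$ with $z\in Y_j$ is a *candidate* if $z$ is undecided at level $j$ and $\xi_{j+1}(z)\notin\{0,A-1\}$. By (4), the expected number of candidates is
$$\Big(1-\frac2A\Big)\sum_{j\ge1}r_j|Y_j|\ge\frac{\Psi(d)}{4A^2}.$$
Since $C_j(z)\subseteq\Pi_j(z)$, different candidates have different cells.

`Nature` knows $\theta$ and inspects the keys as it goes. In stage $j=1,2,\dots$ it first inspects all keys of levels less than $j$. It then considers each candidate $(j,z)$ in turn. If the key of $C_j(z)$ is still uninspected, it queries $z$. To answer the query, it inspects the keys of $C_j(z),C_{j+1}(z),\dots$ until one differs from the corresponding digit of $\xi(z)$. This determines $u_z$. No vertex is queried twice.

When $z$ is queried, all of the keys just listed are uninspected, because an earlier query that reached one of them would have passed through $C_j(z)$. Given the past they are therefore independent and uniform. This has two consequences.

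- Each value of $u_z$ has conditional probability at least $1/A$, since $\xi_{j+1}(z)\notin\{0,A-1\}$. Any learner errs with at least this probability.
- The expected number of keys of levels greater than $j$ that the query inspects is $\sum_{i\ge1}A^{-i}\le1$.

Every candidate is either queried, or has its key inspected as one of these further keys by a query in an earlier stage. So the expected number of queries is at least half the expected number of candidates. Every learner thus makes at least $\Psi(d)/(8A^3)$ mistakes in expectation.

On the other hand, one learner makes at most $8L(\Phi(\mathbf u))$ mistakes on every fixed $\mathbf u$. In phase $i=0,1,\dots$ it runs an optimal learner for the largest class $\{\Phi\le h\}$ of Littlestone dimension at most $2^i$, and it moves on after $2^i+1$ mistakes. It never leaves the first phase with $2^i\ge L(\Phi(\mathbf u))$. By Jensen's inequality and Lemma 11,
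$$\frac{\Psi(d)}{8A^3}\le8\,\mathbb E\,L(\Phi(\mathbf u))\le8\,\hat L\big(14A\,w(d)\big)\le112A\,\hat L(w(d)).\qquad∎$$

## D Proof of Proposition 4

Write $\Gamma(h):=\hat D(h)+\hat L(h)/\log\log n\ge1$. Let $P_h$ be the polytope of metrics of volume at most $h$, with one coordinate for each pair of vertices. By Proposition 2 and Theorem 3, for any $d\in P_h$ we can compute a tree of depth at most $\Delta$ and length $O(\Gamma(h))$.

**One budget.** We use the standard guarantee for regularized follow-the-leader [21, Chapter 2]. Let $P$ be compact and convex with $\|d\|_2\le\rho$ on $P$, and let $\|g_1\|_2,\dots,\|g_R\|_2\le G$. If $d_i$ maximizes $\langle d,\sum_{i'<i}g_{i'}\rangle-\|d\|_2^2/(2\lambda)$ over $P$, then
$$\sum_{i=1}^R\langle d-d_i,g_i\rangle\le\frac{\rho^2}{2\lambda}+\lambda G^2R\qquad\text{for all }d\in P.$$

Take $P=P_h$. Let $\mathcal T_i$ be the tree computed for $d_i$, and let $g_i$ be the indicator vector of its edges. Each $d_i$ is found in polynomial time by convex quadratic programming. We have $\rho^2\le n^2$ and $G^2\le n$. With $\lambda=1/(2n)$ and $R=2n^3$, the right-hand side is at most $R$. Therefore
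$$\nu(h):=\max_{d\in P_h}\frac1R\sum_{i=1}^Rd(\mathcal T_i)\le1+\frac1R\sum_{i=1}^Rd_i(\mathcal T_i)=O(\Gamma(h)).$$
The number $\nu(h)\le n$ is computable by linear programming.

**All budgets.** Do this for $h_s:=2^sw_{\min}/n$, with $s=0,1,\dots$, until $h_s$ reaches the total edge weight. The number of budgets is polynomial in the input length. In $P_{h_0}$ all distances are at most $1/n$, because $\mathcal G$ is connected. Every tree then has length at most 1, so $\nu(h_0)\le1$.

For each $j\in[n]$, keep the $R$ trees of the largest $s$ with $\nu(h_s)\le j$. These at most $2n^4$ trees form $\mathbb F$.

Let $d$ be a metric. If $w(d)\le h_0$, any tree will do. Otherwise take $s$ with $w(d)\le h_s\le2w(d)$, and put $j:=\max(1,\lceil\nu(h_s)\rceil)=O(\Gamma(w(d)))$. The trees kept for $j$ come from a budget at least $h_s$, whose polytope contains $d$. Their average length under $d$ is at most $j$, so one of them has length at most $j$. ∎

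## E Proof of Proposition 6

An edge that contributes to $H(\mathbf u,\mathbf u')$ is cut by $\mathbf u$ or by $\mathbf u'$. Hence $H(\mathbf u,\mathbf u')\le\Phi(\mathbf u)+\Phi(\mathbf u')$.

Suppose $h_1+\dots+h_K\le B/2$. `Nature` can play $K$ games in succession, the $i$th with a fixed labeling of cut-size at most $h_i$, and remain within both budgets. Descending a shattered tree in each game forces $\sum_iL(h_i)$ mistakes from a deterministic learner [18]. Descending along uniformly random paths forces half as many in expectation from any learner.

The function $L$ is a nondecreasing, right-continuous step function with finitely many steps. So there are $h'\le h''$ and $p\in[0,1]$ with
$$(1-p)h'+ph''\le\frac B{2K},\qquad(1-p)L(h')+pL(h'')=\hat L\Big(\frac B{2K}\Big).$$
Use $h''$ in $\lfloor pK\rfloor$ games and $h'$ in the others. The cut budgets sum to at most $B/2$. Since $L\le n$,
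$$\sum_iL(h_i)\ge K\hat L\Big(\frac B{2K}\Big)-n\ge\frac12K\hat L\Big(\frac BK\Big)-n.\qquad∎$$
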